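# Loopfree Transitions Between Routings in Polynomially Many Steps Without Spare Capacity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many loopfree updates of the routing tables are needed to carry out one step of an algorithm, such as Newton's method, that moves along a straight line in the space of link flows. We show that any two loopfree routings for the same traffic inputs can be joined by a number of updates that is polynomial in the number of links. In each update the old and new tables together contain no loop. The flows of each intermediate routing are at most those at a point of the straight line, for every link and destination. The bound is independent of the inputs, the capacities and the delay functions, and no spare capacity is needed. For convex nondecreasing delay functions, an optimal routing can therefore be reached exactly without any intermediate routing exceeding the initial delay. This is an existence theorem with a very large exponent, and the delay need not decrease at every update. An example shows that the exponent must be at least two.

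## 1. Introduction

We consider quasistatic routing by means of tables that specify, for each node and destination, the fraction of traffic sent on each outgoing link. The algorithms of Bertsekas, Gafni and Gallager [1], like their predecessor [2], keep these tables free of loops. In fact the links used before and after an iteration together form an acyclic network, and the upper bound algorithm in Section 4 of [1] depends on this property. The property also ensures that no loop forms while some nodes have changed their tables and others have not.

Loopfree implementation is one of the reasons given in [1] for approximating Newton's method rather than using it. A Newton step moves along a line segment in the space of flows, and this segment can contain loops even when its endpoints do not. It is natural to ask how much is lost through loopfreedom itself, apart from the cost of computing the step. How many updates are needed to get from one end of the segment to the other, if no link may be loaded more heavily than on the segment?

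When there is spare capacity the question is easy, but the number of updates obtained grows without bound as the spare capacity tends to zero (see Section 2). Without spare capacity, all destinations must advance together, and the only freedom is to remove circulating flow. Removing it in the cheapest way for fixed link costs leads to a parametric flow problem, and such problems can have superpolynomially many breakpoints [8], [9]. We show that a different choice always needs only polynomially many updates.

In Section 2 we state this result, give a quadratic lower bound, and reduce the result to a covering property of acyclic subnetworks. Section 3 contains the main argument, a recursion that divides the segment into a bounded number of parts and disposes of a fixed fraction of the links on each part. Section 4 supplies the starting point for the recursion and completes the proof.

The closest earlier work concerns consistent network updates and is surveyed in [3]. Loopfree updates of destination-based tables, without a bound on link loads, are studied in [4], [5]. For flows split over given paths, a spare fraction $s$ of every capacity permits a congestion-free transition in about $1/s$ steps [6], and the existence of a congestion-free transition can be decided in polynomial time [7]. These last two papers also bound the loads while an update is only partly installed, which we do not. We know of no earlier polynomial bound for loopfree transitions with several destinations and no spare capacity.

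The idea of keeping a constraint tight between two points at which it is tight is familiar from the quasipolynomial diameter bound of Kalai and Kleitman [10]. We also use rounding at a vertex in the manner of Beck and Fiala [11], random elements of the cycle space as in [12], and a counting argument of Johnson type [13].

Three limitations should be stated. We do not give an efficient or distributed method for finding the updates, and they need not obey the blocking rule of [1]. The exponent produced by the proof is enormous. Finally, the delay stays below the linear interpolation of its initial and final values, but we do not prove that it decreases from each update to the next.

## 2. A Class of Loopfree Transitions

Consider a strongly connected network with $N\ge2$ nodes and $L$ directed links, so that $N\le L$. Let $r_i(j)\ge0$ be the input at node $i$ for destination $j$. A *routing* $\phi$ consists of fractions $\phi_{i\ell}(j)\ge0$ that sum to one over the links leaving $i$ when $i\ne j$, and vanish when $i=j$.

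A set of links is *acyclic* if it contains no directed cycle, and a nonnegative vector is acyclic if its support is. A routing is *loopfree* if $\phi(j)$ is acyclic for every $j$. It then determines a vector $f(\phi)$ of flows $f_{i\ell}(j)$, one for each link and destination. Vector inequalities are componentwise.

**Definition:** Routings $\phi$ and $\phi'$ are *compatible* if $\phi(j)+\phi'(j)$ is acyclic for every destination $j$.

**Proposition 1:** There is an absolute constant $p$ with the following property. For any inputs $r\ge0$ and any loopfree routings $\phi,\psi$, there are routings $\phi^0=\phi,\phi^1,\dots,\phi^n=\psi$ with $n\le L^p$, and scalars $0=\theta_0\le\theta_1\le\dots\le\theta_n=1$, such that consecutive routings are compatible and

$$f(\phi^k)\le(1-\theta_k)f(\phi)+\theta_k f(\psi),\qquad k=0,\dots,n. \tag{1}$$

Suppose that the delay $D$ is a sum of convex nondecreasing functions of the total link flows. Then (1) gives

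$$D(\phi^k)\le(1-\theta_k)D(\phi)+\theta_kD(\psi). \tag{2}$$

Any capacities respected by $\phi$ and $\psi$ are also respected by every $\phi^k$.

The target can be obtained from any feasible flow vector, for example a Newton iterate or an optimal solution. First cancel its cycles, which only decreases the flows. Then, for each destination, let every node without traffic forward along a minimum hop path to the set consisting of the destination and the nodes with traffic. This defines a loopfree routing $\psi$. In particular, an optimal routing can be reached in $L^p$ updates, with no intermediate routing worse than the initial one.

**Proposition 2:** For every $s\ge3$ there is an example with $L=4s$ in which every sequence of compatible routings satisfying (1), with $0=\theta_0\le\dots\le\theta_n=1$, has $n>s(s-1)$.

**Proof:** Take a directed ring with links $e_1,\dots,e_s$. Join each ring node to a hub, the hub to each of $s$ destinations, and each destination back to the ring. Every ring node has input 2 for each of these destinations, and all other inputs are zero.

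For each destination choose numbers $0=\tau_1<\dots<\tau_s=1$, in such a way that the $s(s-1)$ midpoints $(\tau_i+\tau_{i+1})/2$ of all destinations are distinct. Let $\phi$ put flow $\tau_i^2$ on $e_i$, and let $\psi$ put flow $(1-\tau_i)^2$ there. The remaining traffic of each ring node goes through the hub. Both routings are loopfree, and the interpolated flow on $e_i$ is

$$(\theta-\tau_i)^2+\theta(1-\theta).$$

A flow satisfying (1) differs from the interpolated flow by a nonnegative circulation, which must be a multiple of the ring. If it is acyclic, it therefore vanishes on exactly those $e_i$ for which $\tau_i$ is nearest to $\theta_k$. Compatible routings leave a common ring link unused, so no midpoint lies strictly between $\theta_k$ and $\theta_{k+1}$. Hence every midpoint is one of the $\theta_k$. Q.E.D.

### Reduction to a Covering Problem

A *circulation* is a vector on the links, with components of either sign, that satisfies conservation at every node. A *reduction* of a vector $x\ge0$ is a vector $h$ such that $0\le h\le x$ and $x-h$ is a circulation. The following is proved in Sections 3 and 4.

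**Proposition 3:** There is an absolute constant $p'$ with the following property. Let $f,g$ be nonnegative vectors on the $L\ge2$ links of a directed graph. There is a family of at most $L^{p'}$ acyclic link sets such that, for every $\theta\in[0,1]$, some reduction of $(1-\theta)f+\theta g$ is supported in a member of the family.

To pass from one member of the family to another we use a simple lemma. Changing link weights gradually to avoid loops is an idea found in [5].

**Lemma 1:** Let $Q$ be the set of flows $h$ with prescribed net outflow at every node and with $0\le h\le b$. Any two acyclic $u,v\in Q$ are joined by a sequence in $Q$ of at most $NL$ steps in which the sum of any two consecutive terms is acyclic.

**Proof:** Let the cost vector $w^u$ equal 1 on the support of $u$ and $N$ elsewhere. A minimum cost flow $h\in Q$ for $w^u$ is supported within the support of $u$. Otherwise, a conformal decomposition of $u-h$ contains a simple cycle that decreases a link of cost $N$ and increases at most $N-1$ links, each of cost 1.

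Define $w^v$ similarly. If $w^u=w^v$, one step suffices. Otherwise pass from $w^0=w^u$ to $w^s=w^v$ through positive integer vectors, changing one component by one at a time, with $s\le(N-1)L$. Let $h^k$ be optimal for $(w^{k-1}+w^k)/2$.

The costs under $w^{k-1}$ and $w^k$ of a simple residual cycle of $h^k$ are integers that differ by at most one and have nonnegative average. Both are therefore nonnegative, so $h^k$ is optimal for both vectors. Consequently $(h^k+h^{k+1})/2$ is optimal for the positive cost $w^k$, and is acyclic. The sequence $u,h^1,\dots,h^s,v$ has the required properties. Q.E.D.

Lemma 1 already settles the case where spare capacity is available. Choose acyclic reductions at points spaced at most $\varepsilon$ apart in $\theta$, and join neighbors by the lemma, for all destinations simultaneously. This takes at most $NL\lceil1/\varepsilon\rceil$ steps, and the flows exceed the right side of (1) by at most $\varepsilon|f(\psi)-f(\phi)|$ componentwise. The content of Proposition 1 is that $\varepsilon$ can be removed altogether.

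**Proof of Proposition 1, given Proposition 3:** Assume first that $r_i(j)>0$ for all $i\ne j$. Loopfree routings then correspond one-to-one to acyclic flows with these inputs, and have the same supports.

Fix a destination, let $f,g$ be its flows under $\phi,\psi$, and apply Proposition 3. For each member of the family, the values of $\theta$ at which it supports a reduction form a closed interval, since they are the projection of a polytope. We can thus divide $[0,1]$ into at most $L^{p'}$ intervals, each served by one member. Cross each interval in a single step, between two reductions supported in that member. At the endpoints of the intervals, use Lemma 1 with $\theta$ fixed.

A step that advances $\theta$ can be subdivided by linear interpolation without affecting (1) or compatibility. The sequences for the different destinations can therefore be merged into one, whose length is at most the sum of their lengths. This is polynomial in $L$.

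For general $r\ge0$, add $\eta>0$ to every input and let $\eta\to0$. Along a subsequence, the length $n$ and all supports are constant, and all $\phi^k,\theta_k$ converge. Supports can only shrink in the limit, so compatibility is preserved. For routings supported in fixed acyclic sets, the flows are polynomials in the fractions and inputs. Hence (1) is preserved too. Q.E.D.

## 3. A Recursion Based on Guarded Networks

We want to drive one link of every cycle to zero, keeping it at zero over a long interval of $\theta$. It will help to increase some flows, within limits. We represent these limits by additional arcs.

**Definition:** A *guarded network* on a compact interval $I$ is a directed graph, possibly with loops and parallel arcs, whose arcs are divided into $m$ *active arcs* and any number of *guards*. Each active arc $e$ has an affine *value* $y_e(\theta)\ge0$. Each guard $a$ has an affine *tolerance* $\sigma_a(\theta)>0$. Of any two tolerances, one is at least as large as the other throughout $I$.

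A circulation $\Delta$ is *admissible* at $\theta$ if

$$y_e(\theta)+\Delta_e\ge0\ \text{ for all active } e,\qquad |\Delta_a|\le\sigma_a(\theta)\ \text{ for all guards } a.$$

A circulation $\chi$ is *$M$-light* at $\theta$ if it is nonnegative on all active arcs and there is an active arc $z$ with $\chi_z>0$ such that

$$M\,y_z(\theta)\le\sigma_a(\theta)\quad\text{for every guard $a$ with }\chi_a\ne0.$$

In Section 4 the directed cycles of the communication network will be light.

**Proposition 4:** There are absolute constants $\delta\in(0,1)$ and $\kappa,\mu>1$ with the following property. Let $q\ge0$ be an integer with $m<(1-\delta)^{-q}$. Then $I$ can be covered by at most $\kappa^q$ closed intervals $J$, each with an affine circulation $\Delta(\theta)$ and a set $Z$ of active arcs, such that:

a) $\Delta(\theta)$ is admissible at every $\theta\in J$.

b) $y_e+\Delta_e$ vanishes throughout $J$ for every $e\in Z$.

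c) Every circulation that is $\mu^q$-light at some point of $J$ is positive on an arc of $Z$.

### Preliminary Simplification

The head and the tail of an active arc are called its *ends*, so there are $2m$ ends distributed among the nodes. In speaking of forests and their cycles we ignore directions. We may assume that

$$\text{the guards form a forest, and a node with no end meets at least three guards.} \tag{3}$$

Indeed, if the guards contain a cycle, delete its guard of smallest tolerance. A light circulation using that guard can be rerouted around the rest of the cycle. It remains light, and its active components are unchanged. Next, a node with no end and at most one guard can be deleted together with that guard. If such a node has two guards, contract the one with larger tolerance.

In each case admissible circulations of the smaller network extend linearly to admissible circulations of the original one. Light circulations of the original network give light circulations of the smaller one with the same active components. It is therefore enough to prove Proposition 4 under (3).

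### Certificates

Call a node set $X$ *small* if it induces a subtree of the guard forest, contains one or two ends but not both ends of one arc, and has at most seven guards on its boundary. Let $\rho_X(\theta)$ be the largest tolerance of a boundary guard, or zero if there is none. This function is affine.

If a small set has $s$ nodes, then (3) gives $3(s-2)\le2(s-1)+7$. Thus $s\le11$, and each of its nodes meets at most 17 guards. It follows that each end lies in a bounded number of small sets.

Fix the constants

$$G=512,\qquad K=2G^{64},\qquad \beta=\frac1{8K}.$$

For a circulation $\Delta$ write $y'=y(\theta)+\Delta$ on the active arcs. A *certificate* is a condition of one of the following types, labelled by the arc $e$ and, where present, the set $X$.

**(A)** $y'_e=0$, where $e$ is an active arc.

**(B)** $y'_e\ge\beta\rho_X(\theta)$, where $X$ is small, its ends are all heads or all tails, and $e$ has an end in $X$.

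**(C)** $y'_e-y'_{e'}\ge\beta\rho_X(\theta)$, where $X$ is small and contains the head of one of $e,e'$ and the tail of the other.

Type (A) says that $e$ has been driven to zero. Types (B) and (C) will show that there is no need to do so.

A certificate of type (A) *involves* $e$, and one of type (B) or (C) involves the arcs with an end in $X$. There is an absolute integer $U$ such that each arc is involved in at most $U$ certificates. In particular there are at most $Um$ certificates.

Call a circulation $\Delta$ *moderate* at $\theta$ if

$$|\Delta_e|\le y_e(\theta)\ \text{ for all active } e,\qquad |\Delta_a|\le\sigma_a(\theta)/2\ \text{ for all guards } a. \tag{4}$$

Both (4) and the certificates are systems of linear constraints on $(\theta,\Delta)$.

**Lemma 2:** Assume (3) and $m\ge1$. At every $\theta\in I$, some moderate circulation satisfies at least $m/64$ certificates.

**Proof:** Fix $\theta$. Give active arcs the weights $w_e=y_e$ and guards the weights $w_a=\sigma_a/K$. Let $T$ be a spanning forest of the whole network with maximum weight, and call the other arcs *chords*. Every arc on the fundamental cycle of a chord weighs at least as much as the chord. Let $d$ be the number of active chords.

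*Case 1: $d\ge m/16$.* We produce many certificates of type (A), treating one range of weights at a time.

Choose $\nu\in\{0,\dots,63\}$ so that, with $u_j=G^{\nu+64j}$ for integer $j$, at most $m/64$ active arcs have weights in the *gaps* $[u_j,Gu_j)$. Let $S_j$ be the set of active arcs with weights in $[Gu_{j-1},u_j)$, and let $d_j$ be the number of chords among them. Let $g_j$ be the number of active arcs of $T$ in the $j$th gap. Let $T_j$ consist of the guards of $T$ of weight at least $Gu_{j-1}$ and the active arcs of $T$ of weight at least $Gu_j$.

The fundamental cycles of the chords in $S_j$ are independent. They use only $S_j$, $T_j$ and the $g_j$ arcs just counted. The circulations supported on $S_j\cup T_j$ therefore form a space of dimension at least $d_j-g_j$.

Root each tree of $T_j$. Working upward from the leaves, remove an arc whenever more than 128 ends of $S_j$ are still attached below it. At most $|S_j|/64$ arcs are removed. The circulations supported on $S_j$ and the remaining part of $T_j$ form a space $V_j$ with

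$$\dim V_j\ge d_j-g_j-|S_j|/64. \tag{5}$$

By conservation, every $\xi\in V_j$ satisfies

$$\max_{T_j}|\xi|\le128\max_{S_j}|\xi|. \tag{6}$$

Start with $\Delta=0$ and take the nonempty sets $S_j$ in increasing order of $j$. At stage $j$, add to $\Delta$ a vertex of

$$\{\xi\in V_j:\ |\Delta_e+\xi_e|\le y_e\ \text{ for all } e\in S_j\}. \tag{7}$$

Suppose that $\Delta$ is moderate before this stage. Then (7) contains zero and is bounded by (6), so a vertex exists. It has magnitude at most $2u_j$ on $S_j$ and at most $256u_j$ on $T_j$. The accumulated change on an arc of $T_j$ is thus at most

$$256\sum_{i\le j}u_i\le Gu_j.$$

For an active arc of $T_j$ this is at most $y_e$. For a guard of $T_j$ it is at most $G^{64}w_a=\sigma_a/2$. Hence $\Delta$ remains moderate.

After stage $j$, at least $\dim V_j$ arcs of $S_j$ satisfy $|\Delta_e|=y_e$, and later stages do not change them. Chords of weight zero also satisfy this equality. Summing (5), and allowing for the chords in the gaps, we find that the equality holds for at least

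$$d-\frac m{64}-\frac m{64}\ge\frac m{32}$$

active arcs. One of $\Delta$ and $-\Delta$ therefore satisfies at least $m/64$ certificates of type (A).

*Case 2: $d<m/16$.* We find many small sets and obtain certificates for them by a random perturbation.

The guards of $T$ divide the nodes into connected *pieces*. Let $P$ be their number. The active arcs of $T$ form a forest on the pieces, so $P\ge m-d>15m/16$.

Every piece contains an end. Otherwise no arc of $T$ would cross its boundary, and hence no arc at all. It would then be a whole tree of the guard forest with no end, contrary to (3).

If $k$ pieces contain at most two ends, then $2m\ge k+3(P-k)$, which gives $k\ge13P/30$. The guards outside $T$ form a forest on the pieces, so at most $P/4$ pieces have eight or more boundary guards. At most $d<P/15$ pieces contain both ends of an arc, because such an arc is a chord. The number of small pieces is therefore at least

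$$\Big(\frac{13}{30}-\frac14-\frac1{15}\Big)P=\frac{7P}{60}>\frac{7m}{64}.$$

Consider each integer $j$ for which some guard has weight in $[2^j,2^{j+1})$. Among the arcs of weight at least $2^j$, choose uniformly a subgraph with all degrees even. Give it a fixed Eulerian orientation and multiply by an independent random sign. This yields a circulation $\xi^j$ with components in $\{0,\pm1\}$. Make these choices independently for different $j$, and put

$$\Delta=\frac14\sum_j2^j\xi^j.$$

The magnitude of $\Delta$ on any arc is at most half its weight. Thus $\Delta$ is moderate and $y'\ge y/2$.

We claim that each small piece $X$ yields a certificate with probability at least $1/4$. This is immediate if $\rho_X=0$. Otherwise let $a$ be a boundary guard of largest tolerance. It is a chord. Its fundamental cycle crosses the boundary of $X$ an even number of times, and the only arcs of $T$ on that boundary are active. Hence the cycle contains exactly one arc $e$ with an end in $X$, and $y_e\ge\rho_X/K$. If the ends in $X$ are all heads or all tails, (B) holds for $e$.

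Otherwise let $e'$ be the second arc, and choose $j$ with $2^j\le w_a<2^{j+1}$. The fundamental cycle of $a$ is an even subgraph available at scale $j$ that contains exactly one of $e,e'$. Adding it modulo two shows that $\xi^j_e-\xi^j_{e'}=\pm1$ with probability $1/2$. Given this event and all choices except the sign of $\xi^j$, at least one of the two signs gives

$$|y'_e-y'_{e'}|\ge2^j/4\ge\beta\rho_X.$$

Then (C) holds for one of the two orders of $e,e'$, which proves the claim.

The expected number of certificates satisfied is at least $7m/256>m/64$. Q.E.D.

Because there are only $O(m)$ certificates, many of those found at different values of $\theta$ must coincide.

**Lemma 3:** There are absolute constants $\kappa>1$ and $\delta\in(0,1)$ such that, under (3) and for $m\ge1$, $I$ can be covered by at most $\kappa$ closed intervals with the following property. On each interval some affine circulation is moderate and satisfies throughout a fixed set of at least $\delta m$ certificates, no two of which involve the same arc.

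**Proof:** For each $\theta$, fix a circulation given by Lemma 2 and let $\Gamma(\theta)$ be the set of certificates it satisfies. Put $k=128U$ and $\eta=1/(64k)$. There cannot be $k$ points whose sets have pairwise intersections smaller than $\eta m$, since their union would have size at least

$$\frac{km}{64}-\binom k2\eta m>Um.$$

Take a maximal family of points $\theta_i$ with such pairwise intersections. It has fewer than $k$ members.

Let $E_i$ be the set of $\theta\in I$ at which some moderate circulation satisfies at least $\eta m$ members of $\Gamma(\theta_i)$. It contains $\theta_i$, and it is compact because it is a finite union of projections of polytopes. By maximality the sets $E_i$ cover $I$.

On $[\theta_i,\max E_i]$, interpolate linearly between the circulation fixed at $\theta_i$ and one that witnesses $\max E_i\in E_i$. The result is moderate and satisfies at least $\eta m$ fixed certificates throughout. Do the same on $[\min E_i,\theta_i]$.

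Each certificate shares an arc with at most $2U$ certificates, itself included. A greedy selection therefore gives the lemma with $\kappa=2k$ and $\delta=\eta/(2U)$. Q.E.D.

### The Recursion

**Proof of Proposition 4:** Take $\kappa,\delta$ from Lemma 3, and put $\gamma=\beta/8$ and $\mu=2/\gamma$. We use induction on $q$. If $m=0$ there are no light circulations, and we take $\Delta=0$ and $Z=\emptyset$. This includes the case $q=0$.

Otherwise arrange (3) and consider one interval of Lemma 3, with its circulation $\Delta(\theta)$ and selected certificates. Form a new guarded network on this interval by treating the arc $e$ of each selected certificate as follows.

- For type (A), delete $e$.
- For type (B), make $e$ a guard of tolerance $\gamma\rho_X$, or delete it if $X$ has no boundary guard.
- For type (C), contract $e$. Its partner $e'$ remains active, since no other selected certificate involves it.

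Give each old guard the tolerance $\gamma\sigma_a$, and each remaining active arc the value $y'=y+\Delta$. Every new tolerance is $\gamma$ times an old one, so the tolerances are positive and comparable. There are at most $(1-\delta)m$ active arcs.

The induction hypothesis gives at most $\kappa^{q-1}$ intervals $J$, each with a circulation $\Delta'$ and a set $Z'$. Extend $\Delta'$ linearly to a circulation of the old network, with zero on the deleted arcs. Let $Z$ consist of $Z'$ and the arcs selected under (A). We verify a)–c) for $\Delta+\Delta'$ and $Z$. Property b) is immediate.

For a), an old guard has $|\Delta_a+\Delta'_a|\le(\frac12+\gamma)\sigma_a\le\sigma_a$. Nonnegativity is clear for deleted arcs and for those that remain active. An arc turned into a guard has $|\Delta'_e|\le\gamma\rho_X\le y'_e$. For a contracted arc, conservation across the boundary of $X$ gives $|\Delta'_e-\Delta'_{e'}|\le7\gamma\rho_X$, so

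$$y'_e+\Delta'_e\ \ge\ y'_{e'}+\Delta'_{e'}+(\beta-7\gamma)\rho_X\ \ge\ 0.$$

For c), let $\chi$ be $\mu^q$-light at some $\theta\in J$. We may assume that it vanishes on the arcs selected under (A). Let $\underline y$ be the minimum of $y'_e(\theta)$ over the old active arcs with $\chi_e>0$. Since $y'\le2y$, we have

$$\mu^{q-1}\underline y\le\gamma\sigma_a(\theta)\quad\text{for every old guard $a$ with }\chi_a\ne0. \tag{8}$$

Suppose that $\chi_e>0$ for the arc $e$ of a selected certificate of type (B) or (C). If $\chi$ uses a boundary guard of $X$, then (8) gives

$$\underline y\le\mu^{q-1}\underline y\le\gamma\rho_X<\beta\rho_X\le y'_e. \tag{9}$$

For type (B), conservation forces $\chi$ to use a boundary guard, because $\chi$ is nonnegative on active arcs. For type (C), the only other possibility is that $\chi_{e'}=\chi_e>0$, and then $y'_{e'}\le y'_e$ with $e'$ still active.

It follows that $\chi$ vanishes on all deleted arcs, so it induces a circulation of the new network. It also follows that $\underline y$ is attained at an arc that remains active. Inequality (8) for the old guards and (9) for the new ones show that the induced circulation is $\mu^{q-1}$-light. It is therefore positive on an arc of $Z'$. Q.E.D.

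## 4. A Cover Based on Approximate Cancellation of Cycles

To apply Proposition 4 we first remove nearly all the circulating flow. The amount removed from a link will be its tolerance, since that much can be put back without violating (1).

Let $f,g$ be as in Proposition 3. Discard the links with $f_e+g_e=0$. Set aside the remaining links that lie on no directed cycle. They keep their interpolated flows and will belong to every member of the family. If no links remain there is nothing to prove.

Scaling a vector does not change the possible supports of its reductions. For $0<\theta<1$ we may therefore put $\lambda=\theta/(1-\theta)$ and work with

$$x(\lambda)=f+\lambda g,\qquad 0<\lambda<\infty.$$

### The Approximate Cancellation

**Lemma 4:** Let $M\ge1$ and $\varepsilon=1/(24L^3M)$. The half line $(0,\infty)$ can be covered by $O(L^2\varepsilon^{-1}\log\varepsilon^{-1})$ intervals, each with an affine circulation $c(\lambda)$ such that $0<c_e\le x_e$ on every link and

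$$M\min_{e\in C}\,[x_e(\lambda)-c_e(\lambda)]\ \le\ \min_{e\in C}c_e(\lambda) \tag{10}$$

for every directed cycle $C$ and every $\lambda$ in the interval.

**Proof:** We first choose the intervals so that each has positive affine functions $s_e(\lambda)$ with two properties:

i) $s_e\le x_e\le(1+\varepsilon)s_e$.

ii) For any two of the functions, either their ratio is constant, or one is at most $\varepsilon$ times the other throughout the interval.

There are at most $L^2$ ratios $\lambda^*=f_e/g_{e'}$ with positive numerator and denominator. Cover each $[\varepsilon\lambda^*,\lambda^*/\varepsilon]$ by $O(\varepsilon^{-1}\log\varepsilon^{-1})$ intervals whose endpoints have ratio at most $1+\varepsilon$. On such an interval let $s_e$ be the value of $x_e$ at its left endpoint.

The rest of the half line consists of at most $L^2+1$ intervals. On these put $s_e=\max(f_e,\lambda g_e)$. Throughout such an interval, any positive $f_e$ and positive $\lambda g_{e'}$ are in a fixed order and differ by a factor of at least $1/\varepsilon$. Hence $s_e$ is affine, and i), ii) hold.

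Fix one interval and number the links so that $s_1\le s_2\le\cdots$ throughout it. The *owner* of a directed cycle is its lowest numbered link. At one point $\lambda_0$ of the interval, construct a circulation within the capacities $s_e(\lambda_0)$ in two phases.

First, for each link $e$, choose a directed cycle through $e$ whose owner $a$ has the highest possible number, and send $s_a/(2L)$ around it. This uses at most half of every capacity.

Second, for $a=1,2,\dots$ in turn, as long as some directed cycle through $a$ has no saturated link, send flow around it until it has one. Every cycle used at stage $a$ has owner $a$. The total amount sent in both phases on cycles owned by $a$ is at most $s_a$.

Now multiply the amount on each cycle by $s_a(\lambda)/s_a(\lambda_0)$, where $a$ is its owner. Call the resulting affine circulation $\tilde c(\lambda)$. Every cycle through $e$ has an owner $a\le e$. By ii), the ratio $\tilde c_e/s_e$ is therefore a constant plus a term between $0$ and $L\varepsilon$. It differs from its value at $\lambda_0$ by at most $L\varepsilon$. Thus $c=(1-L\varepsilon)\tilde c$ satisfies $0<c_e\le s_e\le x_e$.

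Let $C$ be a directed cycle with owner $a$. The first phase gives

$$c_{e'}\ge s_a/(4L)\quad\text{for every } e'\in C. \tag{11}$$

By the end of stage $a$ of the second phase, some link $e\in C$ is saturated. At that time it carries at most $s_e/2+Ls_a$, so $s_a\le s_e\le2Ls_a$ at $\lambda_0$. By ii) the ratio $s_e/s_a$ is constant. Since $\tilde c_e(\lambda_0)=s_e(\lambda_0)$, we have throughout the interval

$$x_e-c_e\le\big[1+\varepsilon-(1-L\varepsilon)^2\big]s_e\le3L\varepsilon s_e\le6L^2\varepsilon s_a=\frac{s_a}{4LM}.$$

Together with (11) this proves (10). Q.E.D.

### The Cover

**Proof of Proposition 3:** Let $q$ be the least integer with $L<(1-\delta)^{-q}$, and put $M=\mu^q$. Since $q=O(\log L)$, both $M$ and $\kappa^q$ are polynomial in $L$.

Fix a compact range of $\lambda$ and intersect it with the closures of the intervals of Lemma 4. Subdivide each resulting interval at the points, fewer than $L^2$ in number, where two of the functions $c_e$ cross. On each part form a guarded network by replacing every link $e$ with an active arc of value $y_e=x_e-c_e$, followed in series by a guard of tolerance $c_e$. By (10), the unit flow around every directed cycle is $M$-light.

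Apply Proposition 4, and on each of its intervals put $h=y+\Delta$. An active arc and its guard carry the same component of $\Delta$, so admissibility gives

$$0\le h\le y+c=x.$$

Also $x-h=c-\Delta$ is a circulation, so $h$ is a reduction of $x$. It vanishes on $Z$, and $Z$ meets every directed cycle. The complement of $Z$ is thus an acyclic set that supports a reduction throughout the interval.

The number of sets obtained is $O(L^4\kappa^q\varepsilon^{-1}\log\varepsilon^{-1})$. This is polynomial in $L$ and does not depend on the compact range chosen. There are only finitely many families of link sets, so one family of this size works for arbitrarily large ranges, and hence for all $\theta\in(0,1)$. The values of $\theta$ served by any one set form a closed interval, so the family also works at $0$ and $1$. Q.E.D.

This completes the proof of Proposition 1.

Proposition 3 has a consequence outside routing. Take a network with a source, a sink, and nonnegative capacities that are affine in $\theta\in[0,1]$. Add a return link from the sink to the source whose constant capacity exceeds the sum of all the others. This link is positive in every reduction of the capacity vector, so the flow removed by an acyclic reduction is a blocking flow. Hence there is a polynomial list of link sets, each meeting every path from source to sink, such that at every $\theta$ some feasible flow saturates one of them. No such polynomial list exists in general if the sets are required to be minimum cuts [8], [9].
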